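# Necessary and Sufficient Conditions for Universal Approximation by Radial-Basis-Function Networks with One Smoothing Factor

Claude

*Autonomous unpublished manuscript*

Radial-basis-function (RBF) networks whose kernel nodes share one smoothing factor are known to be dense in $L^p(\mathbb R^r)$ when the kernel lies in $L^1\cap L^p$ and has nonzero integral. This condition is necessary for $p=1$, but not for any larger $p$.

This paper determines, for every $p$ and every $r\ge2$, exactly which integrable radial kernels are universal: the zero set of the Fourier transform must have arbitrarily small relative capacity in suitable balls about the origin. For $p\ge2$ the same criterion holds without radial symmetry. For $p=2$, and for $p>1$ outside the interval $[2r/(r+1),\,2r/(r-1)]$, the radial criterion takes an elementary form that also covers nonintegrable kernels. We find all the sets of exponents on which a bounded integrable radial kernel can be universal, and we characterize the kernels that are universal on compact sets.

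## 1 Introduction

A basic question about a class of feedforward networks is whether its members can approximate every function in a given space. For an RBF network with $r$ inputs, one hidden layer, and one linear output, the response has the form

$$\sum_{i=1}^M w_i\,K\!\left(\frac{x-z_i}{\sigma_i}\right) \tag{1.1}$$

where $K$ is the kernel, and $w_i$, $z_i$, and $\sigma_i$ are the weight, centroid, and smoothing factor of the $i$th node.

Park and Sandberg (1991, Theorem 1) proved that these networks are dense in $L^p(\mathbb R^r)$, $1\le p<\infty$, even when all the $\sigma_i$ in a network are equal. They assumed that $K$ is integrable, bounded, and continuous almost everywhere, and that $\int K\neq0$. Park and Sandberg (1993) relaxed the regularity assumptions and showed that $\int K\ne0$ is necessary when $p=1$.

For $p>1$, exact conditions have been obtained in two neighboring problems. In one the $\sigma_i$ vary independently, and in the other they all equal a number fixed in advance. Neither settles the case of a common factor that may be chosen to suit the target. The networks then do not form a linear space, and the answer turns out to differ from both.

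Here we give necessary and sufficient conditions for that case. Theorem 1 replaces the hypothesis $\int K\neq0$ by a thinness condition on the zeros of $\hat K$. It is exact for all integrable radial kernels, all $p$, and all $r\ge2$. Theorem 2 makes the condition elementary in three ranges of $p$, and removes integrability there. Theorem 3 describes completely how universality can depend on $p$, and Theorem 4 treats local approximation.

Section 2 contains the statements and proofs. Section 3 compares them with earlier work and says which cases remain.

## 2 Main Results

We write $X^p=L^p(\mathbb R^r)$ for $1\le p<\infty$, and $X^\infty$ for the continuous functions vanishing at infinity, with the uniform norm. The exponent conjugate to $p$ is $p'$. Kernels, weights, and targets are real, while auxiliary functions may be complex. The closed Euclidean ball of radius $\rho$ about $0$ is $B_\rho$, and $|E|$ is the Lebesgue measure of $E$.

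We use $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. The spectrum $\operatorname{sp}f$ is the support of the distribution $\hat f$, and $Z_f=\{\xi:\hat f(\xi)=0\}$ when $\hat f$ is a function. Let $\gamma(x)=e^{-\pi|x|^2}$, and fix a Schwartz function $\phi$ with $\phi(0)=1$ and $\operatorname{sp}\phi\subset B_1$.

The family $S_K$ consists of all functions

$$q(x)=\sum_{i=1}^M w_i\,K\!\left(\frac{x-z_i}{\sigma}\right) \tag{2.1}$$

with $M\ge1$, $\sigma>0$, $w_i\in\mathbb R$, and $z_i\in\mathbb R^r$.

Three standard facts will be used.

**(A)** If $\psi$ is a Schwartz function and $\hat\psi=1$ near the compact set $\operatorname{sp}h$, then $h=\psi*h$. By Young's inequality, $\operatorname{sp}h\subset B_\rho$ therefore implies $\|h\|_t\le C\rho^{r/s-r/t}\|h\|_s$ for $1\le s\le t\le\infty$.

**(B)** If $f\in L^1$, $h\in L^s$ with $1\le s\le\infty$, and $f*h=0$, then $\operatorname{sp}h\subset Z_f$. For $s=\infty$ this is Wiener's theorem (Rudin 1973, Theorem 9.3). For other $s$, apply that case to $\gamma*h$.

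**(C)** Let $r\ge2$, and let $j_t(x)=J(t|x|)$ be the mean of $e^{2\pi ix\cdot\xi}$ over the sphere $|\xi|=t$. Then, for $u\ge0$,

$$J(u)=e^{2\pi iu}a_+(u)+e^{-2\pi iu}a_-(u),\qquad |a_\pm^{(m)}(u)|\le C_m(1+u)^{-(r-1)/2-m}$$

(Sogge 1993, Section 1.2).

For $r\ge2$, define the conjugate exponents

$$p_-=\frac{2r}{r+1},\qquad p_+=\frac{2r}{r-1}.$$

By (C), $t\mapsto j_t$ is a continuous map from $(0,\infty)$ into $X^s$ for $s>p_+$, and $\|j_t\|_s=t^{-r/s}\|j_1\|_s$. Hence, if $f\in L^s$ is radial and $1\le s<p_-$, the function $f^\circ(t)=\int fj_t$ is continuous for $t>0$, and

$$\hat f(\xi)=f^\circ(|\xi|)\ \text{ a.e.},\qquad f*j_t=f^\circ(t)\,j_t. \tag{2.2}$$

These identities are immediate for integrable $f$, and follow in general by truncation. The area of the unit sphere is denoted by $\omega$.

For a compact set $E\subset\mathbb R^r$, define the capacity

$$c_p(E)=\sup\{\|h\|_\infty:\ \operatorname{sp}h\subset E,\ \|h\|_{p'}\le1\}.$$

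It is finite by (A), increases with $E$, and satisfies $c_p(tE)=t^{r/p'}c_p(E)$. We have $c_p(\emptyset)=0$, and $c_p(\{0\})=0$ if $p>1$. We call a closed set $Z$ **$p$-thin** if

$$\inf_{\rho>0}\frac{c_p(Z\cap B_\rho)}{c_p(B_\rho)}=0.$$

Since $S_K$ is not a linear space, it is not enough to know whether annihilating functionals exist. We must measure how concentrated they can be. For $K\in X^p$, put

$$\theta_K(\rho)=\rho^{-r/p'}\sup\{\|h\|_\infty:\ K*h=0,\ \operatorname{sp}h\subset B_\rho,\ \|h\|_{p'}\le1\}.$$

**Lemma 1.** *Let $1\le p\le\infty$ and $K\in X^p$. Then $S_K$ is dense in $X^p$ if and only if $\inf_\rho\theta_K(\rho)=0$.*

**Proof.** Let $K_\sigma=K(\cdot/\sigma)$, and let $d_\sigma(f)$ be the distance from $f$ to the span of the translates of $K_\sigma$. A change of variable gives $\theta_{K_\sigma}(\rho)=\theta_K(\sigma\rho)$.

Let $f$ be a real Schwartz function with spectrum in some $B_R$. Such functions are dense in $X^p$. By the Hahn–Banach theorem there is a $\nu$ of norm at most 1 in $L^{p'}$ (a finite measure if $p=\infty$) with $K_\sigma*\nu=0$ and $(f*\nu)(0)=d_\sigma(f)$. The function $h=f*\nu$ satisfies $K_\sigma*h=0$, $\operatorname{sp}h\subset B_R$, and $\|h\|_{p'}\le\|f\|_1$. Thus

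$$d_\sigma(f)\le R^{r/p'}\|f\|_1\,\theta_K(\sigma R),$$

which proves sufficiency.

For necessity, take a Schwartz function $\psi$ with $\hat\psi\hat\gamma=1$ near $B_1$. Suppose that $K_\sigma*h=0$, $\operatorname{sp}h\subset B_1$, and $\|h\|_{p'}\le1$. For every network $q$ with factor $\sigma$, we have $h=(\gamma-q)*\psi*h$, and so $\|h\|_\infty\le\|\gamma-q\|_p\|\psi\|_1$. Therefore $\theta_K(\sigma)\le\|\psi\|_1d_\sigma(\gamma)$, and density makes the infimum zero. ∎

The next lemma is a converse to (B). Its proof is the classical Beurling–Pollard argument.

**Lemma 2.** *Let $1<p<2$, $a=r(1/p-1/2)$, and $K\in L^1\cap L^p$. Suppose that on each compact subset of $\mathbb R^r\setminus\{0\}$ there is a bound*

$$|\hat K(\xi)|\le C\operatorname{dist}(\xi,Z_K)^a. \tag{2.3}$$

*Then $K*h=0$ for every $h\in L^{p'}$ whose spectrum is a compact subset of $Z_K$.*

**Proof.** Assume first that $E=\operatorname{sp}h$ omits $0$, and put $h_\delta=h\,\phi(\delta\,\cdot)$. Then $\operatorname{sp}h_\delta\subset E+B_\delta$, and Hölder's inequality gives $\|h_\delta\|_2\le C\delta^{-a}$. Since $\hat K=0$ on $E$, for small $\delta$ we have

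$$\|K*h_\delta\|_\infty\le\|\hat K\hat h_\delta\|_1\le C\delta^a\,\delta^{-a}\,|(E+B_\delta)\setminus E|^{1/2}.$$

The right side tends to $0$ because $E$ is compact. Also $K*h_\delta\to K*h$ pointwise, by dominated convergence. Hence $K*h=0$.

In general, take a Schwartz function $\psi$ with $\hat\psi=1$ near $0$, and set $\psi_\epsilon=\epsilon^r\psi(\epsilon\,\cdot)$. The first case applies to $h-\psi_\epsilon*h$. Thus $\|K*h\|_\infty\le\|K\|_1\|\psi_\epsilon\|_p\|h\|_{p'}$, which tends to $0$ with $\epsilon$. ∎

We next transfer estimates for radial functions to one variable. Let $\chi\in C_c^\infty(0,\infty)$, and let $F(t)=\sum_k\hat F(k)e^{2\pi ikt}$ be an absolutely convergent series. Define

$$T_\chi F=\omega\int_0^\infty\chi(t)F(t)\,j_t\,t^{r-1}dt,$$

so that $T_\chi F$ has Fourier transform $\chi(|\xi|)F(|\xi|)$. For $1<s<\infty$, put

$$b(s)=(r-1)\Big(\frac1s-\frac12\Big),\qquad \|F\|_{(s)}=\Big(\sum_k|\hat F(k)|^s(1+|k|)^{sb(s)}\Big)^{1/s}.$$

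Note that $b(s')=-b(s)$. Also, $b(s)>1/s'$ exactly when $s<p_-$, with equality at $s=p_-$. Below, "periodic" means 1-periodic.

**Lemma 3.** *For $r\ge2$ and $1<s<\infty$, we have $\|T_\chi F\|_s\le C\|F\|_{(s)}$, with $C$ independent of $F$.*

**Proof.** Let $W_k=T_\chi(e^{2\pi ikt})$. Inserting (C) and integrating by parts $N$ times gives

$$|W_k(x)|\le C_N(1+|x|)^{-(r-1)/2}\big(1+\big||x|-|k|\big|\big)^{-N}.$$

Take $N>1+s|b(s)|$. The last factor has a bounded sum over $k$, so Hölder's inequality yields

$$|T_\chi F(x)|^s\le C(1+|x|)^{-s(r-1)/2}\sum_k|\hat F(k)|^s\big(1+\big||x|-|k|\big|\big)^{-N}.$$

Integrate in polar coordinates, and use

$$\int_0^\infty(1+u)^{sb(s)}\big(1+\big|u-|k|\big|\big)^{-N}du\le C(1+|k|)^{sb(s)}.\qquad∎$$

This gives a version of (B) for radial functions that are not integrable.

**Lemma 4.** *Let $r\ge2$ and $1\le s<p_-$. If $f\in L^s$ is radial, $h\in L^{s'}$, and $f*h=0$, then $f^\circ(|\xi|)=0$ for every nonzero $\xi\in\operatorname{sp}h$.*

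**Proof.** By (B) we may assume $s>1$. After a dilation, it suffices to show that if $f^\circ(1/2)\ne0$, then $\operatorname{sp}h$ misses the sphere of radius $1/2$.

Let $\mathcal A$ be the space of periodic functions with finite $\|\cdot\|_{(s)}$, and write $b=b(s)$. Since $b>1/s'$, we have $\sum|\hat F(k)|\le C\|F\|_{(s)}$. Together with Young's inequality and

$$(1+|k+l|)^b\le2^b\big[(1+|k|)^b+(1+|l|)^b\big],$$

this shows that $\mathcal A$ is a Banach algebra under an equivalent norm. Trigonometric polynomials are dense in $\mathcal A$, and $\|e^{2\pi ikt}\|_{(s)}$ grows polynomially in $|k|$. So every character of $\mathcal A$ is a point evaluation, and every element without zeros is invertible.

Choose $\chi\in C_c^\infty(0,1)$ with $\chi(1/2)\ne0$. Let $F$ be the periodic extension of $\omega\chi(t)t^{r-1}f^\circ(t)$. For each trigonometric polynomial $G$, Lemma 3 gives

$$\Big|\int_0^1FG\Big|=\Big|\int f\,T_\chi G\Big|\le C\|f\|_s\|G\|_{(s')}.$$

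Hence $F\in\mathcal A$, by duality.

Take a closed interval $I\subset(0,1)$, centered at $1/2$, on which $F$ has no zeros. Take a smooth periodic $\eta\ge0$ that vanishes exactly on $I+\mathbb Z$. Then $G=\bar F/(|F|^2+\eta)$ belongs to $\mathcal A$, and $FG=1$ on $I$.

Let $G_n\to G$ in $\mathcal A$, with each $G_n$ a trigonometric polynomial. Let $\chi_1$ be smooth, supported in $I$, and equal to 1 near $1/2$. By 2.2, $T_{\chi_1}(FG_n)$ is the convolution of $f$ with a Schwartz function, so its convolution with $h$ vanishes. By Lemma 3 it converges in $L^s$ to $T_{\chi_1}1$. Thus $(T_{\chi_1}1)*h=0$, and $\hat h$ vanishes near the sphere. ∎

We can now prove the main result.

**Theorem 1.** *Let $1\le p\le\infty$ and $K\in L^1\cap X^p$. If $Z_K$ is $p$-thin, then $S_K$ is dense in $X^p$. Conversely, density implies that $Z_K$ is $p$-thin in each of the following cases:*

1. *$r\ge2$ and $K$ is radial, with $p$ arbitrary;*
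2. *$p=1$ or $p\ge2$, with $r$ and $K$ arbitrary;*
3. *$1<p<2$ and $K$ satisfies 2.3.*

**Proof.** By (B),

$$\theta_K(\rho)\le\rho^{-r/p'}c_p(Z_K\cap B_\rho), \tag{2.4}$$

so sufficiency follows from Lemma 1. We turn to necessity.

Let $p=1$. If $\hat K(0)=0$, the function $h=1$ shows that $\theta_K\ge1$. So density forces $Z_K\cap B_\rho$ to be empty for small $\rho$.

Let $p\ge2$. If $h\in L^{p'}$ has compact spectrum in $Z_K$, then $h\in L^2$ by (A), and $\hat K\hat h=0$ almost everywhere. Thus equality holds in 2.4, and Lemma 1 applies. In case 3, equality holds by Lemma 2.

It remains to treat radial $K$ with $r\ge2$ and $1<p<2$. Suppose first that $p\ge p_-$. By (C), $|J(u)|+|J'(u)|\le C(1+u)^{-1/2}$. Therefore, for $t_1,t_2\ge\tau>0$,

$$|j_{t_1}(x)-j_{t_2}(x)|\le C_\tau(1+|x|)^{-1/2}\min(1,|t_1-t_2||x|)\le C_\tau|t_1-t_2|^{1/2}.$$

Since $K$ is integrable, $\hat K$ is Hölder continuous of order $1/2$ away from the origin. The inequality $p\ge p_-$ says precisely that $r(1/p-1/2)\le1/2$. Hence 2.3 holds, and we are in case 3.

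Suppose finally that $1<p<p_-$. If $K^\circ(t)=0$ for some $t\in(0,\rho]$, then $K*j_t=0$ by 2.2. As $j_t(0)=1$, we obtain

$$\theta_K(\rho)\ge(t/\rho)^{r/p'}\big/\|j_1\|_{p'}. \tag{2.5}$$

Taking the largest such $t$ gives

$$\rho^{-r/p'}c_p(Z_K\cap B_\rho)\le(t/\rho)^{r/p'}c_p(B_1)\le C\,\theta_K(\rho).$$

If there is no such $t$, the left side is $0$. Lemma 1 completes the proof. ∎

When $\int K\neq0$, the set $Z_K\cap B_\rho$ is empty for small $\rho$. Theorem 1 therefore contains the $L^p$ theorem of Park and Sandberg. For rapidly decaying radial kernels, no condition on the integral is needed once $p>1$.

**Corollary 1.** *Let $1<p\le\infty$. Let $K\in X^p$ be radial and nonzero, with $\int e^{c|x|}|K(x)|dx<\infty$ for some $c>0$. Then $S_K$ is dense in $X^p$.*

**Proof.** On a line through the origin, $\hat K$ is real analytic and not identically zero. So $Z_K\cap B_\rho\subset\{0\}$ for small $\rho$. ∎

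In three ranges of $p$ the criterion can be stated without capacities, and $K$ need not be integrable. Put $\Sigma_K=\{|\xi|:\xi\in\operatorname{sp}K,\ \xi\ne0\}$.

**Theorem 2.** *Let $K\in X^p$. In (b) and (c), assume also that $r\ge2$ and $K$ is radial. Then $S_K$ is dense in $X^p$ if and only if, for every $\epsilon\in(0,1)$, there is a $\rho>0$ with the following property.*

*(a) For $p=2$: $\ |Z_K\cap B_\rho|\le\epsilon|B_\rho|$.*

*(b) For $1<p<p_-$: $\ K^\circ$ has no zero in $[\epsilon\rho,\rho]$.*

*(c) For $p_+<p\le\infty$: every subinterval of $[0,\rho]$ of length $\epsilon\rho$ meets $\Sigma_K$.*

**Proof.** We apply Lemma 1 in each case.

(a) By Plancherel's theorem and the Cauchy–Schwarz inequality, $\theta_K(\rho)=\rho^{-r/2}|Z_K\cap B_\rho|^{1/2}$. The supremum is attained when $\hat h$ is a multiple of the characteristic function of $Z_K\cap B_\rho$.

(b) Necessity follows from 2.5, whose proof did not use integrability. Conversely, suppose that $K^\circ$ has no zero in $[\epsilon\rho,\rho]$. By Lemma 4, each $h$ in the definition of $\theta_K(\rho)$ has spectrum in $B_{\epsilon\rho}$. So $\theta_K(\rho)\le\epsilon^{r/p'}c_p(B_1)$.

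(c) Suppose that the property fails for some $\epsilon$ and all $\rho$. Then each $B_\rho$ contains a closed ball of radius $\epsilon\rho/4$, with center $\xi_0$ say, that misses $\operatorname{sp}K$. The function $h(x)=e^{2\pi ix\cdot\xi_0}\phi(\epsilon\rho x/4)$ satisfies $K*h=0$, and gives

$$\theta_K(\rho)\ge(\epsilon/4)^{r/p'}\big/\|\phi\|_{p'}. \tag{2.6}$$

Thus $S_K$ is not dense.

Conversely, suppose that the property holds for $\epsilon$ and $\rho$. By dilating $K$ we may take $\rho=1$. Let $h$ be as in the definition of $\theta_K(1)$. The conditions on $h$ are preserved by translation, so it is enough to bound $|h(0)|$. They are also preserved by averaging over rotations, which does not change $h(0)$, so we may take $h$ radial.

Since $p'<p_-$, Lemma 4 applies with $h$ as the radial function. It shows that $h^\circ=0$ on $\Sigma_K$. Each $t\in(0,1]$ is within $\epsilon$ of a point of $\Sigma_K$, and hence

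$$|h^\circ(t)|\le m_\epsilon(t):=\min\Big(\|j_t\|_p,\ \sup_{u>0,\,|u-t|\le\epsilon}\|j_t-j_u\|_p\Big).$$

Fourier inversion now gives $\theta_K(1)\le\omega\int_0^1m_\epsilon(t)t^{r-1}dt$. This bound does not depend on $K$. It tends to $0$ with $\epsilon$ by dominated convergence, because $m_\epsilon(t)\to0$ for each $t>0$ and $m_\epsilon(t)\le Ct^{-r/p}$. ∎

Inequality 2.6 is valid for every $p$. We use it to show that, even for positive kernels, integrability in the theorem of Park and Sandberg cannot be replaced by decay of any order $\alpha<r$. We write $f\asymp g$ when $f/g$ lies between positive constants.

**Corollary 2.** *For each $\alpha\in(0,r)$ there is a continuous radial kernel $K\asymp(1+|x|)^{-\alpha}$ such that $S_K$ is dense in none of the spaces $X^p$ that contain $K$.*

**Proof.** Let $w(x)=(1+|x|)^{-r-1}$. Convolving $w$ with a nonzero, nonnegative radial Schwartz function with spectrum in $B_{1/2}$ gives a radial $v\asymp w$ with $\operatorname{sp}v\subset B_{1/2}$. Let $\psi$ be a real radial Schwartz function such that $\hat\psi$ is supported in $1/2<|\xi|<3$ and equals 1 for $1\le|\xi|\le2$.

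For $\lambda\ge6$ and $i\ge1$, put $v_i=\lambda^{ir}v(\lambda^i\cdot)$. Splitting the integral $\int\psi(x-y)v_i(y)dy$ at $|y|=|x|/2$ shows that $|\psi*v_i|\le Cw$, uniformly in $i$ and $\lambda$. Define

$$u_k=v-\sum_{i=1}^k\lambda^{-i(r-\alpha)}\psi*v_i,\qquad K(x)=\sum_{k\ge0}\lambda^{-k\alpha}u_k(x/\lambda^k).$$

For large $\lambda$ we have $u_k\asymp w$ uniformly in $k$, and therefore $K\asymp(1+|x|)^{-\alpha}$.

Away from the origin, $\hat K(\xi)=\sum_k\lambda^{k(r-\alpha)}\hat u_k(\lambda^k\xi)$. Suppose that $1\le\lambda^m|\xi|\le2$ for some $m\ge0$. The terms with $k>m$ vanish. Those with $k<m$ equal $\lambda^{k(r-\alpha)}\hat v(\lambda^k\xi)$, and the term $k=m$ is minus their sum. So $\Sigma_K$ misses every interval $\lambda^{-m}(1,2)$, and it also misses $(3,\infty)$. Thus 2.6 holds for all $\rho$, with $\epsilon=1/(4\lambda)$. ∎

For a bounded integrable kernel $K$, let $U(K)$ be the set of $p\in[1,\infty)$ for which $S_K$ is dense in $L^p$. The next theorem lists all the possibilities for radial $K$. In particular, the ranges in Theorem 2(b) and (c) cannot be enlarged, even to their endpoints $p_-$ and $p_+$.

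**Theorem 3.** *Let $r\ge2$, and let $K$ be bounded, integrable, and radial. Then $U(K)$ is one of*

$$\emptyset,\qquad[1,\infty),\qquad(1,\infty),\qquad[p_0,\infty),\qquad(p_0,\infty),\qquad\text{where } p_-\le p_0\le p_+.$$

*Every one of these sets equals $U(K)$ for some radial Schwartz kernel.*

**Proof.** By (A), a $p_1$-thin set is $p_2$-thin whenever $p_2>p_1$. So, by Theorem 1, $U(K)$ is empty or a half-line. The conditions in Theorem 2(b) and (c) do not involve $p$, and the list follows.

The first three sets are obtained, in order, from a kernel with spectrum in $1\le|\xi|\le2$, from $\gamma$, and from $\Delta\gamma$. We construct the others in three steps.

*Step 1: periodic functions.* Let $H$ be a nonempty interval $[s_0,2]$ or $(s_0,2]$ with $s_0\ge p_-$. For all $n$ from some $n_0$ on, we choose $\delta_n\in(0,1/4]$ and set

$$A_n=\{t:\operatorname{dist}(nt,\mathbb Z)\le\delta_n\}.$$

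We also choose smooth periodic functions $\Phi_n$, equal to 1 near $A_n$, and $\Psi_n$, supported in the interior of $A_n$. We claim that this can be done so that

$$\|\Phi_n\|_{(s)}\to0\ \ (s\in H),\qquad\|1-\Psi_n\|_{(s')}\to0\ \ (s\in[p_-,2]\setminus H). \tag{2.7}$$

Take a smooth $\beta\ge0$ that is supported in $(-2,2)$ and equals 1 near $[-1,1]$. The function $\beta_{n,\delta}(t)=\sum_m\beta((nt-m)/\delta)$ has Fourier coefficient $\delta\hat\beta(k\delta)$ at the frequency $nk$, and no other nonzero coefficients. Let $\Phi_n=\beta_{n,\delta_n}$, and let $\Psi_n$ be $\beta_{n,\delta_n/2}$ divided by its mean. Since $\hat\beta$ decreases rapidly, summation gives, for $p_-<s\le2$,

$$\|\Phi_n\|_{(s)}\le CD_n(s),\qquad\|1-\Psi_n\|_{(s')}\le C/D_n(s),\qquad D_n(s)=n^{b(s)}\delta_n^{1/s'-b(s)}.$$

At $s=p_-$ it gives

$$\|1-\Psi_n\|_{(p_+)}^{p_+}\le Cn^{-1}\log(1/\delta_n).$$

The function $\kappa(s)=b(s)/(1/s'-b(s))$ is strictly decreasing on $(p_-,2]$, with $\kappa(2)=0$. Also, $D_n(s)$ is a positive power of $n^{\kappa(s)}\delta_n$. Hence 2.7 holds with the following choices:

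- $\delta_n=n^{-\kappa(s_0)}/\log n$ if $H=[s_0,2]$ and $s_0>p_-$;
- $\delta_n=n^{-\kappa(s_0)}\log n$ if $H=(s_0,2]$ and $s_0>p_-$;
- $\delta_n=e^{-\sqrt n}$ if $H=(p_-,2]$.

For $H=[p_-,2]$ we choose $\Phi_n$ differently. Consider a functional that is bounded for $\|\cdot\|_{(p_-)}$ and annihilates all smooth periodic functions vanishing near $n^{-1}\mathbb Z$. It is a periodic distribution $\Lambda$ supported on $n^{-1}\mathbb Z$, and $\sum|\hat\Lambda(k)|^{p_+}/(1+|k|)<\infty$. On each residue class modulo $n$, $\hat\Lambda(k)$ is a polynomial in $k$, so $\Lambda=0$.

By the Hahn–Banach theorem, there is therefore a smooth periodic $\Phi_n$, equal to 1 near $n^{-1}\mathbb Z$, with $\|\Phi_n\|_{(p_-)}<1/n$. Take $\delta_n$ so small that $\Phi_n=1$ near $A_n$. As $\|\cdot\|_{(s)}$ decreases in $s$, 2.7 holds again.

*Step 2: the kernel.* Either let $E_n=A_n$ for all $n$, or let $E_n$ be the closure of $\mathbb R\setminus A_n$ for all $n$. Put

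$$Y_n=\{\xi:|\xi|\in E_n\cap[1,2]\},\qquad Z=\{0\}\cup\bigcup_{l\in\mathbb Z}4^l\,Y_{n_0+|l|}.$$

The set $Z$ is closed and radial. Summing nonnegative radial bump functions with sufficiently small coefficients produces the transform of a radial Schwartz kernel $K$ with $Z_K=Z$. For $1<p<\infty$ we prove two statements.

(i) *If smooth periodic functions $F_n$ equal 1 near $E_n$ and $\|F_n\|_{(p)}\to0$, then $p\in U(K)$.*

Take $\chi=1$ near $[1,2]$. By (A) and Lemma 3, $c_p(Y_n)\le\|T_\chi F_n\|_p\to0$. Let $\hat\psi$ be smooth, supported in $B_3$, and equal to 1 near $B_2$, and put $\hat\psi_l=\hat\psi(4^{-l}\cdot)$.

Suppose that $\|h\|_{p'}\le1$ and $\operatorname{sp}h\subset Z\cap B_{2\cdot4^L}$. Then $h=\psi_L*h$, and $(\psi_l-\psi_{l-1})*h$ has spectrum in $4^lY_{n_0+|l|}$. Also, $\psi_l*h\to0$ uniformly as $l\to-\infty$. Therefore

$$\|h\|_\infty\le2\|\psi\|_1\sum_{l\le L}4^{lr/p'}c_p(Y_{n_0+|l|})=o(4^{Lr/p'})\qquad(L\to\infty).$$

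So $Z$ is $p$-thin.

(ii) *If smooth periodic functions $G_n$ are supported in $E_n$ and $\|1-G_n\|_{(p')}\to0$, then $p\notin U(K)$.*

Take a nonzero $\chi$ supported in $(1,2)$. The function $T_\chi G_n$ has spectrum in $Y_n$. It converges to $T_\chi1\ne0$ in $L^{p'}$ by Lemma 3, and uniformly by (A). Hence $\liminf c_p(Y_n)>0$. Each $Y_n$ has interior points, so $\inf_nc_p(Y_n)>0$. Every $B_\rho$ contains a set $4^lY_{n_0+|l|}$ with $4^l\ge\rho/8$. Thus $Z$ is not $p$-thin.

*Step 3: the exponents.* With $E_n=A_n$, use $F_n=\Phi_n$ and $G_n=\Psi_n$. By 2.7, $U(K)\cap[p_-,2]=H$. The condition in Theorem 2(b) fails, so $U(K)=H\cup[2,\infty)$. This gives $[p_0,\infty)$ for $p_-\le p_0\le2$, and $(p_0,\infty)$ for $p_-\le p_0<2$.

With the other choice of $E_n$, use $F_n=1-\Psi_n$ and $G_n=1-\Phi_n$. By 2.7, an exponent $p\in[2,p_+]$ lies in $U(K)$ exactly when $p'\notin H$. Moreover, $\Sigma_K$ contains $4^l(2,4)$ and $4^l([1,2]\cap n^{-1}\mathbb Z)$, where $n=n_0+|l|$. So the condition in Theorem 2(c) holds with $\rho=4^L$ and $L$ large, and $(p_+,\infty)\subset U(K)$. This gives $(p_0,\infty)$ for $2\le p_0\le p_+$, and $[p_0,\infty)$ for $2<p_0\le p_+$. ∎

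In case 1 of Theorem 1, neither radial symmetry nor the assumption $r\ge2$ can be omitted. Without them, no criterion in terms of $Z_K$ is possible. We deduce this from the following theorem of Lev and Olevskii (2011, Section 6). For $1<p<2$ there are $f,g\in L^1(\mathbb R)\cap C_0(\mathbb R)$ whose transforms have the same compact zero set, such that the translates of $f$ span a dense subspace of $L^p(\mathbb R)$ and those of $g$ do not.

**Corollary 3.** *For $r\ge1$ and $1<p<2$, there are bounded integrable kernels $K_1,K_2$ with $Z_{K_1}=Z_{K_2}$ such that $S_{K_1}$ is dense in $L^p$ and $S_{K_2}$ is not. If $r=1$, both can be taken even.*

**Proof.** Let $r=1$, and take $f,g$ as above, with common zero set $E$. By the Hahn–Banach theorem and (B), applied to $g$, we have $c_p(E)>0$. After a dilation and a modulation, $E\subset I=(1.2,1.5)$. Let $\chi\ge0$ be smooth, positive exactly on $(0.9,2.1)$, and equal to 1 on $[1,2]$. Define

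$$\hat K_1(\xi)=\sum_{l\in\mathbb Z}4^{-|l|}(\chi|\hat f|^2)(2^l|\xi|).$$

The corresponding series for $K_1$ converges in $L^1$ and uniformly, to a real even function. We have $Z_{K_1}=\{0\}\cup\bigcup_l\pm2^lE$.

Suppose that $h\in L^{p'}$ and $K_1*h=0$. On $I$ we have $\hat K_1=|\hat f|^2$. So $f*\tilde f*\psi*h=0$ whenever $\hat\psi\in C_c^\infty(I)$, where $\tilde f(x)=\overline{f(-x)}$. The translates of $f$ have dense span, as do those of $\tilde f$, and hence $\psi*h=0$. The same argument applies on each interval $\pm2^lI$. With (B), it gives $\operatorname{sp}h\subset\{0\}$, and so $h=0$. Thus the translates of $K_1$ have dense span.

Let $K_2$ be a real even Schwartz function with $Z_{K_2}=Z_{K_1}$. It satisfies 2.3, since $\hat K_2$ is Lipschitz. Its zero set contains every $2^lE$, and so is not $p$-thin. By Theorem 1, $S_{K_2}$ is not dense.

For $r>1$, multiply both kernels by a gaussian in the other variables. The translates of the first product still have dense span. Integration over $[0,1]^{r-1}$ in those variables maps $L^p(\mathbb R^r)$ continuously onto $L^p(\mathbb R)$, and takes the networks of the second product into $S_{K_2}$. So those networks are not dense. ∎

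Finally we consider $L^p_{\rm loc}(\mathbb R^r)$, $1\le p<\infty$, and $C(\mathbb R^r)$, with convergence on compact sets. Here the characterization needs neither symmetry nor decay.

**Theorem 4.** *Let $X$ be one of these spaces, and let $K\in X$. Then $S_K$ is dense in $X$ if and only if there is no nonzero real polynomial $P$ with $P(\partial)K=0$ in the sense of distributions.*

**Proof.** Suppose that $P(\partial)K=0$ with $P\ne0$, and that networks $q_n$ with factors $\sigma_n$ converge to $\gamma$. Then $P(\sigma_n\partial)q_n=0$. After normalizing the coefficients, a subsequence of the polynomials $P(\sigma_n\cdot)$ converges to a polynomial $Q\ne0$. It follows that $Q(\partial)\gamma=0$, which is impossible because $\hat\gamma$ has no zeros.

Suppose now that no such $P$ exists. For $\psi\in C_c^\infty$, the smooth function $K*\psi$ is a limit in $X$ of linear combinations of translates of $K$, since translation is continuous in $X$. For each $N$, the linear map

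$$\psi\mapsto\big(\partial^\mu(K*\psi)(0)\big)_{|\mu|\le N}$$

is onto. Indeed, a nonzero vector orthogonal to its range would supply a polynomial $P$ with $P(\partial)K=0$.

Hence for $|\mu|\le N$ there is a function $v_\mu=K*\psi_\mu$ with $v_\mu(x)=x^\mu+O(|x|^{N+1})$ near $0$. For any real coefficients $a_\mu$, the function $\sum_{|\mu|\le N}a_\mu\sigma^{|\mu|}v_\mu(x/\sigma)$ is a limit of networks with the single factor $\sigma$. As $\sigma\to\infty$, it converges to $\sum a_\mu x^\mu$ uniformly on compact sets. Polynomials are dense in $X$, so $S_K$ is dense. ∎

## 3 Conclusions and Discussion

For integrable radial kernels in two or more dimensions, Theorem 1 decides universality with a common smoothing factor in every $L^p$ and in the uniform norm. The closest earlier results for this family are those of Park and Sandberg (1991, 1993). They include the case $p=1$ of Theorem 1 and the sufficiency of $\int K\neq0$. Later extensions to lattice centroids (Bui and Laugesen 2005) and to general invariant Banach spaces (Feichtinger and Gumber 2020) also start from a kernel with nonzero integral. Theorem 4 replaces the hypotheses of Corollary 1 and Theorem 2 of Park and Sandberg (1991) by a necessary and sufficient condition.

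When the factors in 1.1 vary independently, the networks form a linear space and the conditions are weaker. Park and Sandberg (1993) characterized the kernels for which that space is dense in $L^2$. A continuous radial kernel is then universal on compact sets exactly when it is not a polynomial (Pinkus 1996; see also Liao *et al.* 2003). By (B), every nonzero radial kernel in $L^1\cap L^p$ is then universal in $L^p$, $1<p<\infty$. Theorems 3 and 4 show how much is lost by sharing the factor. For example, $\sin|x|/|x|$ on $\mathbb R^3$ is not a polynomial, but it is annihilated by $\Delta+1$, so it is not universal on compact sets with a common factor.

When $\sigma$ is fixed in advance, one has Wiener's problem on the closure of translates, studied by Beurling (1951), Pollard (1951), Herz (1957), Newman (1964), and Lev and Olevskii (2011). Sets with $c_p=0$ are the classical negligible sets of that theory. The exponents $p_\pm$ occur in the fixed-factor theorems of Rawat and Sitaram (1995). For an integrable radial kernel, their conditions are that $K^\circ$ has no zeros when $1<p<p_-$, and that its zeros are nowhere dense when $p>p_+$. These are the closest precedents for Theorem 2(b) and (c).

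The fixed-factor results ask whether a nonzero annihilator exists, whereas density of $S_K$ depends on estimates for annihilators across all scales. The kernels constructed in Step 2 of Theorem 3 illustrate the difference. They have integral zero, and their transforms vanish on open sets. Consequently no fixed $\sigma$ gives density in any $L^p$, while independent factors give density for all $1<p<\infty$. With a common adjustable factor, the transition occurs at any prescribed point of $[p_-,p_+]$.

Several of our tools have known sources. Lemma 2 uses the Beurling–Pollard method. Lemma 3 is a periodic form of the weighted one-dimensional description of radial Fourier transforms; see Garrigós and Seeger (2008). Density conditions similar to Theorem 2(a) appear in the theory of multiresolution analyses (Cifuentes *et al.* 2005; Soto-Bajo 2013). The recovery of polynomials from a mollified activation function in Theorem 4 follows an idea of Leshno *et al.* (1993). Theorem 1 covers all $p$ because two arguments meet exactly at $p_-$. Below it, a single sphere of zeros supplies an annihilator. From it up to $p=2$, radial symmetry supplies the smoothness that Lemma 2 requires.

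Some cases are covered only by the less explicit criterion of Lemma 1. They include nonintegrable radial kernels with $p\in[p_-,p_+]\setminus\{2\}$, and nonintegrable nonradial kernels with $p\ne2$. They also include integrable kernels with $1<p<2$ that fall outside cases 1 and 3 of Theorem 1; for this last class, Corollary 3 rules out any criterion based on the zero set alone. Our results do not estimate the number of nodes needed for a given accuracy.

## References

Beurling, A. 1951. On a closure problem. *Ark. Mat.* **1**, 301–303.

Bui, H.-Q., and Laugesen, R. S. 2005. Affine systems that span Lebesgue spaces. *J. Fourier Anal. Appl.* **11**, 533–556.

Cifuentes, P., Kazarian, K. S., and San Antolín, A. 2005. Characterization of scaling functions in a multiresolution analysis. *Proc. Amer. Math. Soc.* **133**, 1013–1023.

Feichtinger, H. G., and Gumber, A. 2020. Completeness of shifted dilates in invariant Banach spaces of tempered distributions. arXiv:2008.06119.

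Garrigós, G., and Seeger, A. 2008. Characterizations of Hankel multipliers. *Math. Ann.* **342**, 31–68.

Herz, C. S. 1957. A note on the span of translations in $L^p$. *Proc. Amer. Math. Soc.* **8**, 724–727.

Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* **6**, 861–867.

Lev, N., and Olevskii, A. 2011. Wiener's "closure of translates" problem and Piatetski-Shapiro's uniqueness phenomenon. *Ann. of Math.* **174**, 519–541.

Liao, Y., Fang, S.-C., and Nuttle, H. L. W. 2003. Relaxed conditions for radial-basis function networks to be universal approximators. *Neural Networks* **16**, 1019–1028.

Newman, D. J. 1964. The closure of translates in $l^p$. *Amer. J. Math.* **86**, 651–667.

Park, J., and Sandberg, I. W. 1991. Universal approximation using radial-basis-function networks. *Neural Comp.* **3**, 246–257.

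Park, J., and Sandberg, I. W. 1993. Approximation and radial-basis-function networks. *Neural Comp.* **5**, 305–316.

Pinkus, A. 1996. TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks. *J. Approx. Theory* **85**, 269–287.

Pollard, H. 1951. The closure of translations in $L^p$. *Proc. Amer. Math. Soc.* **2**, 100–104.

Rawat, R., and Sitaram, A. 1995. The injectivity of the Pompeiu transform and $L^p$-analogues of the Wiener–Tauberian theorem. *Israel J. Math.* **91**, 307–316.

Rudin, W. 1973. *Functional Analysis*. McGraw-Hill, New York.

Sogge, C. D. 1993. *Fourier Integrals in Classical Analysis*. Cambridge University Press, Cambridge.

Soto-Bajo, M. 2013. Closure of dilates of shift-invariant subspaces. arXiv:1305.5396.
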